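\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\cc}[1]{\mathrm{#1}}
\newcommand{\sharpP}{\#\mathrm{P}}
\newcommand{\PsharpP}{\mathrm{P}^{\#\mathrm{P}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Non-Hermitian spin chains with real eigenvalues:\\ universality and the complexity of the ground energy}
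\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A diagonalizable matrix with real eigenvalues is similar to a Hermitian matrix. Hamiltonians with unbroken $\mathcal{PT}$ symmetry are the main example. Quantum phase estimation has been extended to such matrices, at a cost polynomial in the condition number $\kappa$ of the eigenvectors. For many-body systems, however, $\kappa$ can be exponentially large. We study this regime for nearest-neighbour chains with a fixed, sufficiently large local dimension and polynomially bounded, site-dependent couplings. We prove that diagonalizable chains with real eigenvalues are universal in a strong sense. At low energy they reproduce, to inverse-polynomial accuracy, the eigenvalues and eigenvectors of every Hermitian matrix of norm at most $1$ whose entries are GapP functions divided by a power of two. Estimating their ground energy to inverse-polynomial precision is equivalent to $\sharpP$ under Turing reductions. If at most one eigenvalue lies below the upper threshold, the decision problem is complete for the promise class AWPP under many-one reductions. Hence the dependence of phase estimation on $\kappa$ cannot be made polylogarithmic unless $\cc{BQP}=\PsharpP$. Also, unless $\cc{QMA}=\PsharpP$, no polynomial-time algorithm converts these chains into polynomially bounded local Hermitian Hamiltonians with approximately the same ground energy.
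\end{abstract}

\section{Introduction}

Estimating the eigenvalues of a local Hamiltonian is a central task in quantum computing. For Hermitian Hamiltonians its complexity is well understood. Given a state close to the ground state, quantum phase estimation (QPE) finds the ground energy in polynomial time. Without such a state the problem is QMA-complete \cite{KSV}, even on a line \cite{AGIK}.

The closest relatives of Hermitian matrices are the diagonalizable matrices whose eigenvalues are all real. We call them \emph{quasi-Hermitian}. They include the Hamiltonians of $\mathcal{PT}$-symmetric quantum mechanics in its unbroken phase \cite{BB,Mos}. Shao \cite{Shao} extended QPE to these matrices and suggested $\mathcal{PT}$-symmetric Hamiltonians as an application. The cost of this algorithm and of its successors \cite{LowSu,AK,ZZHY} is polynomial in the condition number $\kappa=\|E\|\,\|E^{-1}\|$ of a matrix $E$ of eigenvectors. For many-body systems this is a serious restriction. Already for $N$ uncoupled copies of a quasi-Hermitian, non-Hermitian $2\times2$ matrix, $\kappa$ is exponential in $N$.

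There are reasons to hope that $\kappa$ can be avoided when the eigenvalues are real. A quasi-Hermitian matrix is similar to a Hermitian one, and for the uncoupled copies it is trivial to find. As noted in \cite{Shao}, ordinary QPE also suffices when a factorization into a positive definite and a Hermitian matrix is available. Finally, the PSPACE-hardness result for non-Hermitian eigenvalues in \cite{YLWL} relies on complex eigenvalues. So we ask whether a local Hamiltonian with real eigenvalues is computationally the same thing as a Hermitian one.

By a \emph{chain} we mean a matrix $M=\sum_{i=1}^{N-1}M_i$ on $(\mathbb{C}^q)^{\otimes N}$, where $M_i$ acts on sites $i,i+1$ and need not be Hermitian. The local dimension $q$ is a constant power of two. All input numbers have dyadic rational real and imaginary parts.

\begin{prob}\label{prob:main}
We are given a quasi-Hermitian chain $M$, a bound $\rho\ge\sum_i\|M_i\|$, thresholds $a<b$, and the integer $\lceil\rho/(b-a)\rceil$ in unary. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $M$, counted with multiplicity. Decide whether $\lambda_1\le a$ or $\lambda_1\ge b$, promised that one of these holds. In the \emph{unique version} it is also promised that $\lambda_2\ge b$.
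\end{prob}

No assumption is made on $\kappa$. The promise of quasi-Hermiticity concerns the whole space of dimension $q^N$. This is the main obstacle to a hardness proof, since one cannot disregard complex eigenvalues or Jordan blocks at high energy.

\subsection{Our results}

A \emph{counting matrix} on $r$ qubits is a matrix $A$ with entries
\begin{equation}\label{eq:counting}
\bra{y}A\ket{x}=2^{-p}\sum_{u\in\{0,1\}^\ell}\chi(x,y,u),\qquad x,y\in\{0,1\}^r,
\end{equation}
where $\chi$ takes values in $\{0,\pm1,\pm\ii\}$. It is described by a Boolean circuit for $\chi$ and by $r,\ell,p\ge0$ in unary. Chains and sparse matrices with efficiently computable entries are counting matrices. In general a counting matrix is dense, and computing one of its entries is $\sharpP$-hard. The sum in (\ref{eq:counting}) may be bounded only because of an exponentially precise cancellation.

Our first result says that none of this prevents a simulation by a chain with real eigenvalues.

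\begin{thm}[Informal version of Theorem \ref{thm:universal}]
Let $A$ be a quasi-Hermitian counting matrix on $r$ qubits with eigenvalues in $[-1,1]$. In time polynomial in its description and in $1/\epsilon$, one can construct a quasi-Hermitian chain of fixed local dimension with the following properties. Its lowest $2^r$ eigenvalues are $\epsilon$-close to those of $A$. The corresponding eigenvectors are $\epsilon$-close to those of $A$, tensored with $\ket{0\cdots0}$. All other eigenvalues are at least $1/\epsilon$.
\end{thm}

The chain runs a counting computation around a closed loop, in one direction only. Its low eigenvalues solve an equation $P(z)=\mu$, where $\mu$ is the total amplitude of the loop and the zeros of $P$ are the energies met along the way. We choose these energies so that $P$ oscillates like a cosine. Then all solutions are real, and the smallest one reveals $\mu$.

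Together with a trace argument, this determines the complexity of Problem \ref{prob:main} under Turing reductions, and that of the unique version under many-one reductions.

\begin{thm}[Informal version of Theorem \ref{thm:complexity}]
For a sufficiently large constant $q$, both versions of Problem \ref{prob:main} are equivalent to $\sharpP$ under polynomial-time Turing reductions. The unique version is complete for the promise class $\cc{AWPP}$ under many-one reductions. Hardness holds even if $M$ is real, $\kappa\le2^{\poly(N)}$, and $\ket{0\cdots0}$ has overlap at least $1-1/N$ with the normalized right ground state.
\end{thm}

For Hermitian chains the last condition would put the problem in BQP. The class AWPP is best known as a classical upper bound on BQP \cite{FR}. Its promise version is recalled in Appendix \ref{app:classes}. We obtain the following answer to the question above.

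\begin{thm}[Informal version of Corollaries \ref{cor:hermitian} and \ref{cor:qpe}]
Unless $\cc{QMA}=\PsharpP$, no polynomial-time algorithm turns every quasi-Hermitian chain into a polynomially bounded local Hermitian Hamiltonian with approximately the same ground energy. Unless $\cc{BQP}=\PsharpP$, the phase estimation problem of \cite{Shao} for quasi-Hermitian chains cannot be solved in time polynomial in $\log\kappa$ and the remaining parameters, even when the input is a basis state.
\end{thm}

\subsection{Related works}

Low and Su \cite{LowSu} improved Shao's bounds for estimating a real eigenvalue. Alase and Karuvade \cite{AK} gave a form of QPE based on resolvents. Complex eigenvalues are treated in \cite{ZZHY,DS}. These algorithms are efficient when $\kappa$, or a related measure of spectral stability, is polynomially bounded.

The closest work on complexity is that of Yang, Leng, Wu and Lin \cite{YLWL}. They prove that membership in the pseudospectrum of a local operator is QMA-complete. By the Bauer--Fike theorem \cite{BF}, this places Problem \ref{prob:main} in QMA when $\kappa$ is polynomial. They also prove that deciding whether a point is near the spectrum is PSPACE-hard. For this they use a one-way loop to magnify an exponentially small number, an idea that we share. Their loop takes $m$-th roots, so it spreads the eigenvalues around circles. Their PSPACE-hardness cannot extend to real spectra unless $\cc{PP}=\cc{PSPACE}$ (Remark \ref{rem:complex}).

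Non-unitary \emph{dynamics} with renormalization has the power of postselection, which is PP \cite{Aar,BL}. Jin and Zhang \cite{JZ} encode non-unitary circuits in the eigenvectors of non-Hermitian clock Hamiltonians. Problem \ref{prob:main} involves no renormalization, and the answer must appear in an eigenvalue. AWPP has been characterized by restricted postselection \cite{MN} and by generalized probabilistic theories \cite{BBHL}. We are not aware of an earlier Hamiltonian problem that is complete for it. The Hermitian analogue of the unique version was introduced in \cite{ABBS}.

Our notion of simulation follows Bravyi and Hastings \cite{BH} and Cubitt, Montanaro and Piddock \cite{CMP}. Hermitian chains can simulate all Hermitian local Hamiltonians with polynomial overhead \cite{ZA}. In our theorem the target need not be local or sparse.

Several ingredients of the proofs are known. The characteristic equation of a one-way loop appears in the one-way limit \cite{FZ} of the Hatano--Nelson model \cite{HN}. A moving head with locally detectable illegal patterns is standard in constructions on a line \cite{AGIK}. Our upper bound adapts the trace argument for $\cc{QMA}\subseteq\cc{PP}$ \cite{Vya,MW}. Recovering an exact count from approximations by shifting it repeatedly is also a familiar idea, see for example \cite{AA}. The new part is a local construction whose entire spectrum is real and has no Jordan blocks.

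\subsection{Organization of the paper}

In Section \ref{sec:chain} we construct the chain and prove the universality theorem. In Section \ref{sec:complexity} we study the complexity of Problem \ref{prob:main} and derive the consequences for quantum algorithms. Appendix \ref{app:classes} reviews the counting classes. Appendix \ref{app:normal} proves a standard normal form for computations.

\section{Chains that only have real eigenvalues}\label{sec:chain}

We first explain the idea on a single loop. Then we define the chain and analyse its spectrum on the whole space.

\subsection{Main idea}

Consider the matrix
\[
C=\sum_{t\in\mathbb{Z}_D}d_t\ket{t}\bra{t}-\sum_{t\in\mathbb{Z}_D}w_t\ket{t+1}\bra{t}.
\]
We have $\det(C-z)=\prod_t(d_t-z)-\prod_tw_t$. So the eigenvalues are the solutions of
\[
P(z):=\prod_t\Big(1-\frac{z}{d_t}\Big)=\mu,\qquad \mu=\prod_t\frac{w_t}{d_t}.
\]
Now replace part of the loop by a branching computation, with an energy that depends only on the time step. Then $\prod_tw_t$ becomes a sum over computation paths. Even if this sum is exponentially small, polynomially large weights on the rest of the loop can bring $\mu$ up to a constant.

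If all $d_t$ are equal, the solutions lie on a circle. To make them real, $P$ must oscillate with amplitude larger than $\mu$ between its zeros. To make the smallest solution sensitive to $\mu$, the first oscillation must not be much larger than that. Chebyshev nodes have both properties. But the energy has to be a sum of local terms, and during the computation we cannot prescribe it freely. The next lemma solves this. It allows a third of the energies to be almost arbitrary.

\begin{lem}\label{lem:poly}
Let $N\ge2$ and $K=(4N)^5$. Let $d_t=(2t-1)^2$ for $1\le t\le2N$, and let $d_{2N+1},\dots,d_{3N}$ be distinct even integers in $[K,KN]$. Put $P(z)=\prod_{t=1}^{3N}(1-z/d_t)$. Let $\tau_0<\dots<\tau_{3N}$ be the numbers $4j^2$ $(0\le j\le2N)$ and $d_t+1$ $(t>2N)$.
\begin{enumerate}
\item $|P(\tau_j)|\ge7/8$ for all $j$. Moreover, $|P(z)|\ge1$ for every integer $z\ge K$ that is not a zero of $P$.
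\item If $0<\mu\le3/4$, then $P-\mu$ has one simple root in each interval $(\tau_{j-1},\tau_j)$ and no other roots. The smallest root, denoted by $\zeta(\mu)$, lies in $(0,1)$, and the others exceed $4$. No root equals a $d_t$ or an integer $\ge K$.
\item On $[0,1]$ we have $-5/4\le P'\le-3/4$ and $0\le P''\le9/16$.
\end{enumerate}
\end{lem}

\begin{proof}
Euler's product is $\cos(\pi x/2)=\prod_{t\ge1}(1-x^2/(2t-1)^2)$. At $x=2j$ with $0\le j\le2N$ it has modulus $1$, and its factors with $t>2N$ lie in $(0,1]$. So the first $2N$ factors of $P(4j^2)$ have a product of modulus at least $1$. The product of the last $N$ factors is at least $1-16N^3/K\ge7/8$.

Let $z\ge K$ be an integer with $P(z)\ne0$. Each of the first $2N$ factors has modulus at least $K/(16N^2)-1\ge32N^3$. Each of the last $N$ has modulus at least $1/(KN)=(32N^3)^{-2}$. Thus $|P(z)|\ge1$. This applies to the odd integers $d_t+1$, $t>2N$, and proves the first claim.

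Each interval $(\tau_{j-1},\tau_j)$ contains exactly one zero of $P$, so the signs of $P(\tau_j)$ alternate. By the first claim, so do the signs of $P(\tau_j)-\mu$. This accounts for all $3N$ roots. The rest of the second claim follows from $P(0)=1$, $P(1)=0$, $\tau_1=4$ and the first claim.

Finally write $P(z)=(1-z)Q(z)$. We have $\sum_{t\ge2}1/d_t\le\pi^2/8-1+N/K<1/4$. On $[0,1]$ this gives $3/4\le Q\le1$, $-1/4\le Q'\le0$ and $0\le Q''\le1/16$. Now use $P'=-Q+(1-z)Q'$ and $P''=-2Q'+(1-z)Q''$.
\end{proof}

A chain also has exponentially many configurations that do not belong to the intended loop. We will arrange that no path through them meets the same energy twice. The following lemma then rules out complex eigenvalues and Jordan blocks.

\begin{lem}\label{lem:paths}
Let $\cW$ be the weight matrix of a finite directed graph, so that $\bra{c'}\cW\ket{c}$ is the weight of the edge $c\to c'$. Let $\cE=\sum_ce(c)\ket{c}\bra{c}$. Suppose that for every path $c_0\to\dots\to c_k$, with repeated vertices allowed, the numbers $e(c_0),\dots,e(c_k)$ are distinct. Then $\cE-\cW$ is diagonalizable, it has the same characteristic polynomial as $\cE$, and
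\begin{equation}\label{eq:pathsum}
(\cE-\cW-z)^{-1}=\sum_{k\ge0}\ \sum_{c_0\to\dots\to c_k}\frac{\prod_{j=1}^k\bra{c_j}\cW\ket{c_{j-1}}}{\prod_{j=0}^k(e(c_j)-z)}\,\ket{c_k}\bra{c_0}.
\end{equation}
\end{lem}

\begin{proof}
The graph is acyclic, so $\cW$ is strictly triangular in a suitable order. This gives the characteristic polynomial. It also shows that the Neumann series (\ref{eq:pathsum}) terminates. Every term has only simple poles. A matrix is diagonalizable exactly when all poles of its resolvent are simple.
\end{proof}

\subsection{The construction}\label{sec:construction}

We need a form of computation whose schedule does not depend on the data and which erases its own workspace. Given $F:\Sigma^2\to\Sigma$, the \emph{contraction} of a word $s_1\cdots s_k$ is the word $F(s_1,s_2)\cdots F(s_{k-1},s_k)$. Let $F^*(s)$ be the letter that remains after $k-1$ contractions.

\begin{lem}\label{lem:normal}
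There are a finite alphabet $\Sigma$ and maps $F:\Sigma^2\to\Sigma$ and $v:\Sigma\to\{0,\pm1,\pm\ii\}$ with the following property. Let $\chi$ be a circuit as in (\ref{eq:counting}), and let $n\ge3$ be odd and larger than a fixed polynomial in its size. In time $\poly(n)$ one can compute a word $s(x,y,u)\in\Sigma^n$ such that
\[
v\big(F^*(s(x,y,u))\big)=\chi(x,y,u)\quad\text{for all }x,y,u.
\]
In this word, $r$ positions hold the pairs $(x_j,y_j)$, another $\ell$ positions hold the bits $u_j$, and the remaining letters do not depend on $x,y,u$.
\end{lem}

The proof is in Appendix \ref{app:normal}. We call these positions \emph{data sites} and \emph{guess sites}, respectively. If $\chi$ is real, we replace $v$ by its real part.

Let $B$ be a counting matrix with description $(r,\ell,p,\chi)$. We may assume that $m:=r+\ell-p\ge0$. Otherwise we append bits to $u$ and let $\chi$ vanish unless they are all zero. Take $n$ as in Lemma \ref{lem:normal}, and put
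\[
N=n^2+2n,\qquad K=(4N)^5.
\]
Note that $m\le r+\ell\le n$. We define a chain $M_B=\cE-\cW$ on $N$ sites.

\paragraph{Sites.}
Each site holds a \emph{work symbol} and a \emph{control symbol}. The work symbol is a letter of $\Sigma$ or the blank $\square$. The control symbol is a pointer $\triangleright$ or $\triangleleft$, or a \emph{head}
\[
\st{O},\quad\st{R},\quad\st{W},\quad\st{S},\quad\st{E},\quad\st{L}_s\ \ (s\in\Sigma).
\]
The names stand for out, return, write, seek, erase and left. There are six \emph{types} of head, since all $\st{L}_s$ count as one type. Each data site also holds a \emph{data bit}. Finally we add \emph{inert} states, which carry none of these symbols, so that all sites have the same dimension $q$, a power of two. This $q$ is an absolute constant. A basis state of the chain is called a \emph{configuration}.

\paragraph{Transitions.}
A head $H$ moves right by the replacement $H\,\triangleleft\ \to\ \triangleright\,H'$ of two adjacent control symbols. It moves left by $\triangleright\,H\ \to\ H'\,\triangleleft$. A head at site $i$ has the transitions listed below. If no rule applies, or if a required move is impossible, it has none. Unless stated otherwise, the head keeps its state and the weight is $1$.
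\begin{enumerate}
\item $\st{O}$ on a blank. If $i<N$, move right. If $i=N$, become $\st{R}$; we call this step the \emph{turn}. The weight is $w_i$, defined in (\ref{eq:weights}) below.
\item $\st{R}$ on a blank. If $i>1$, move left. If $i=1$, become $\st{W}$.
\item $\st{W}$ on a blank, with $i\le n$. Write the $i$-th letter of $s(x,y,u)$ and move right, becoming $\st{S}$ if $i=n$. At a guess site there are two transitions of weight $1/2$, one for each value of $u_j$. At a data site there are two transitions of weight $1/2$, one for each value of $y_j$. Here $x_j$ is the current data bit, and the transition replaces it by $y_j$.
\item $\st{S}$ on a letter moves right. $\st{S}$ on a blank moves left and becomes $\st{E}$.
\item $\st{E}$ on a letter $s$. Replace $s$ by a blank. If $i>1$, move left and become $\st{L}_s$. If $i=1$, become $\st{O}$, with weight $v(s)$.
\item $\st{L}_{s'}$ on a letter $s$. Replace $s$ by $F(s,s')$. If $i>1$, move left and become $\st{L}_s$. If $i=1$, become $\st{S}$.
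\end{enumerate}
Let $\cW$ be the sum of these transitions over all sites. Each involves at most two adjacent sites. The adjoint transitions are not included.

\paragraph{Energies.}
A pointer assigns its own direction to each of its two bonds. A head assigns to each of its bonds the direction towards itself. A bond is a \emph{wall} if its two sites assign it different directions, or if one of them is inert. Let $\omega(c)$ be the number of walls in a configuration $c$, plus one if site $1$ holds $\triangleleft$, plus one if site $N$ holds $\triangleright$. Let $\nu(c)$ be the number of work symbols that are letters. Set
\[
h(\st{O},i)=(2i-1)^2,\qquad h(\st{R},i)=(4N+1-2i)^2.
\]
For the other four types, let the $4N$ numbers $h(\text{type},i)$ be $K,K+2,\dots,K+8N-2$ in a fixed order. Then $h$ is injective, with values in $[1,2K)$. The diagonal matrix $\cE$ has entries
\begin{equation}\label{eq:energy}
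e(c)=\sum_{\text{heads of }c}h(\text{type},\text{position})+2K\nu(c)+4\omega(c).
\end{equation}
It is a sum of terms on one site or two adjacent sites.

\paragraph{The loop.}
For $x\in\{0,1\}^r$, let $V\ket{x}$ be the configuration with control symbols $\triangleright\cdots\triangleright\st{R}$, all work symbols blank, and data bits $x$. Let $U\ket{x}$ be the same configuration with $\st{O}$ in place of $\st{R}$. Both $U$ and $V$ are isometries. Starting from $V\ket{x}$, every path follows the same schedule.

First, $\st{R}$ visits the sites $N,\dots,1$. The energies are $d_{N+1},\dots,d_{2N}$, where $d_t=(2t-1)^2$.

Second, the computation takes place. The head $\st{W}$ visits $1,\dots,n$ and writes a word $s(x,y,u)$, and $\st{S}$ visits $n+1$. Then for $k=n,\dots,2$, the head $\st{E}$ visits $k$, the head $\st{L}$ visits $k-1,\dots,1$, and $\st{S}$ visits $1,\dots,k$. This contracts the word from length $k$ to length $k-1$. At the end $\st{E}$ visits site $1$ and erases the last letter, with weight $\chi(x,y,u)$. The number of configurations in this part is
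\[
n+1+\sum_{k=2}^n2k+1=N.
\]
Call their energies $d_{2N+1},\dots,d_{3N}$. They do not depend on $x,y,u$. They are even integers in $[K,2K(n+1)]\subseteq[K,KN]$. They are distinct, because no triple (type, position, $\nu$) occurs twice in this schedule.

Third, $\st{O}$ visits $1,\dots,N$, with energies $d_1,\dots,d_N$. The path has now reached $U\ket{y}$, and the turn takes it to $V\ket{y}$.

So $d_1,\dots,d_{3N}$ satisfy the assumptions of Lemma \ref{lem:poly}. From now on $P$ and $\zeta$ refer to these numbers. We complete the definition by setting
\begin{equation}\label{eq:weights}
w_i=\begin{cases}2\,d_i\,d_{N+i}\,d_{2N+i},& i\le m,\\ d_i\,d_{N+i}\,d_{2N+i},& m<i\le N,\end{cases}
\qquad\text{so that}\qquad \prod_{i=1}^Nw_i=2^m\prod_{t=1}^{3N}d_t.
\end{equation}
The terms of $M_B$ have norm $O(N^{10})$ and can be computed in time $\poly(N)$.

\subsection{Spectral analysis}

A move across a bond reverses both directions assigned to that bond. It does not change the directions assigned to any other bond. Hence transitions neither create nor remove walls, and no head crosses a wall.

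Cut a configuration at its walls. Each resulting interval is of one of four kinds: an inert site, a string of $\triangleright$, a string of $\triangleleft$, or a string $\triangleright\cdots\triangleright H\triangleleft\cdots\triangleleft$ with exactly one head, which may be at either end. A \emph{sector} is the span of all configurations with given intervals and given kinds. Sectors are mutually orthogonal and invariant under $M_B$. The directions at the ends of an interval depend only on its kind. Therefore a sector is a tensor product over its intervals $J$, the function $\omega$ is constant on it, and $M_B$ acts on it as
\begin{equation}\label{eq:sector}
4\omega I+\sum_JM_J.
\end{equation}
Here $M_J$ acts only on the factor $J$. If $J$ has no head, $M_J$ is diagonal with nonnegative integer entries. The \emph{main sector} consists of the single interval $[1,N]$ with a head. In every other sector $\omega\ge1$.

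\begin{lem}\label{lem:norepeat}
Let $J$ be an interval with a head. Suppose a path of transitions in $J$ meets the same diagonal entry of $M_J$ twice. Then $J=[1,N]$, and the path contains a step $U\ket{x}\to V\ket{x}$.
\end{lem}

\begin{proof}
The diagonal entry is $h(\text{type},\text{position})+2K\nu$, where $\nu$ counts the letters in $J$. It determines the triple (type, position, $\nu$). Divide the heads into three phases: $\st{O}$, $\st{R}$, and the computing phase $\{\st{W},\st{S},\st{E},\st{L}\}$. The phases can only follow each other in this cyclic order.

We claim that no triple is repeated while a path stays in one phase. In the first two phases the position is strictly monotone. In the computing phase, the configurations of type $\st{W}$ come first and move right. After them $\nu$ never increases, and it decreases at every step made by $\st{E}$. While $\nu$ is constant, the head first moves left as $\st{L}$, then moves right as $\st{S}$, and then becomes $\st{E}$. This proves the claim.

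So a path with a repeated triple leaves a phase and later returns to it. In between it enters and leaves each of the other two phases. At least one of these is $\st{O}$ or $\st{R}$. A complete phase $\st{O}$ starts at site $1$ and ends with the turn. A complete phase $\st{R}$ starts with the turn and ends at site $1$. In both cases the head visits all $N$ sites, finds each of them blank, and writes nothing. Thus $J=[1,N]$, and the turn is made with all work symbols blank.
\end{proof}

\begin{prop}\label{prop:spectrum}
Suppose that $B$ is diagonalizable with eigenvalues in $(0,3/4]$. Then $M_B$ is quasi-Hermitian. Its eigenvalues below $4$ are the numbers $\zeta(\mu)$, where $\mu$ runs over the eigenvalues of $B$ with multiplicity.
\end{prop}

\begin{proof}
Outside the main sector, Lemmas \ref{lem:paths} and \ref{lem:norepeat} show that each $M_J$ is diagonalizable with nonnegative integer eigenvalues. So (\ref{eq:sector}) is diagonalizable, and its eigenvalues are integers $\ge4$.

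Now restrict all matrices to the main sector. Write
\[
M_B=M_0-w_NVU^\dag,\qquad G(z)=(M_0-z)^{-1}.
\]
Thus $M_0$ is obtained by deleting the steps $U\ket{x}\to V\ket{x}$. By Lemma \ref{lem:norepeat}, Lemma \ref{lem:paths} applies to $M_0$. The poles of $G$ are therefore simple. By (\ref{eq:energy}), each of them is a $d_t$ or an integer $\ge K$.

A path of $M_0$ that starts at $V\ket{x}$ follows the loop, and meets each $d_t$ at most once. So (\ref{eq:pathsum}) shows that $P(z)G(z)V$ is a polynomial in $z$. The paths from $V\ket{x}$ to $U\ket{y}$ meet every $d_t$. There is one for each $u$, of weight $2^{-r-\ell}\chi(x,y,u)\,w_1\cdots w_{N-1}$. By (\ref{eq:counting}) and (\ref{eq:weights}),
\begin{equation}\label{eq:return}
w_NU^\dag G(z)V=\frac{\prod_td_t}{\prod_t(d_t-z)}\,B=\frac{B}{P(z)}.
\end{equation}
The Woodbury identity now gives
\begin{equation}\label{eq:woodbury}
(M_B-z)^{-1}=G(z)+w_N\,\big[P(z)G(z)V\big]\,\big(P(z)I-B\big)^{-1}\,U^\dag G(z).
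\end{equation}
Let $\Pi_\mu$ be the spectral projectors of $B$. Then $(P(z)I-B)^{-1}=\sum_\mu\Pi_\mu/(P(z)-\mu)$. By Lemma \ref{lem:poly}, its poles are real and simple, and none of them is a pole of $G$. Hence all poles of (\ref{eq:woodbury}) are real and simple. This proves that $M_B$ is quasi-Hermitian.

By (\ref{eq:return}) and the matrix determinant lemma,
\begin{equation}\label{eq:det}
\det(M_B-z)=\frac{\det(M_0-z)}{P(z)^{2^r}}\,\det\big(P(z)I-B\big).
\end{equation}
The only energy below $4$ is $1$. It belongs to the $2^r$ configurations with $\st{O}$ at site $1$ and all work symbols blank. So the quotient in (\ref{eq:det}) has neither zeros nor poles below $4$. The last claim follows from Lemma \ref{lem:poly}.
\end{proof}

Next we find the eigenvectors. Put $Y(z)=(d_{N+1}-z)G(z)V$. Split the sum (\ref{eq:pathsum}) according to the energy $d_t$ of the last configuration. This gives $Y(z)=\sum_{t=1}^{3N}Y_t(z)$, where $Y_{N+1}=V$ and
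\begin{equation}\label{eq:Y}
Y_t(z)=\Psi_t\prod_{j=N+2}^{t}\frac{1}{d_j-z}\quad(t>N+1),\qquad
Y_t(z)=\Psi_t\,\frac{B}{P(z)}\prod_{j=t}^{N}\frac{d_{j+1}-z}{w_j}\quad(t\le N).
\end{equation}
For $t\le2N$, the matrix $\Psi_t$ is the isometry that sends $\ket{x}$ to the loop configuration with energy $d_t$ and data $x$. For $t>2N$ we have $\Psi_t=\cW^{\,t-N-1}V$. Each column of this matrix is a probability vector, so $\|\Psi_t\|\le2^{r/2}$. The second formula in (\ref{eq:Y}) is (\ref{eq:return}) when $t=N$. It follows for smaller $t$ because a step of $\st{O}$ from site $t$ multiplies the amplitude by $w_t/(d_{t+1}-z)$.

\begin{lem}\label{lem:vectors}
Under the assumptions of Proposition \ref{prop:spectrum}, there is a linear map $\widetilde V$ with $M_B\widetilde V=\widetilde V\zeta(B)$ and
\[
\|\widetilde V\psi-V\psi\|\le\|\psi\|/N
\]
for every eigenvector $\psi$ of $B$. If $B$ is Hermitian, this inequality holds for all $\psi$.
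\end{lem}

\begin{proof}
Define $\widetilde V=\sum_\mu Y(\zeta(\mu))\Pi_\mu$. If $B\psi=\mu\psi$ and $z=\zeta(\mu)$, then (\ref{eq:return}) gives
\[
(M_B-z)G(z)V\psi=V\psi-VB\psi/P(z)=0.
\]
This proves the first claim. With $Z=\zeta(B)$, equation (\ref{eq:Y}) becomes
\[
\widetilde V-V=\sum_{t>N+1}\Psi_t\prod_{j=N+2}^t(d_j-Z)^{-1}+\sum_{t\le N}\Psi_t\prod_{j=t}^N\frac{d_{j+1}-Z}{w_j}.
\]
Restrict to an eigenspace of $B$, or take the whole space if $B$ is Hermitian. There $Z$ is Hermitian with spectrum in $(0,1)$. In the first sum $d_j-1\ge4N^2$. In the second, $w_j\ge Kd_{j+1}$. So every factor in the products has norm at most $1/(4N^2)$. A term with $k$ factors has $\|\Psi_t\|\le2^k$, because $t>2N$ implies $k\ge N\ge r$. The total norm is at most $2\sum_{k\ge1}(2N^2)^{-k}\le1/N$.
\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:universal}
There is an absolute constant $q$ for which the following holds. Let $A$ be a diagonalizable counting matrix on $r$ qubits with real eigenvalues $-1\le\mu_1\le\dots\le\mu_{2^r}\le1$. Let $L$ be the length of its description, and let $0<\epsilon\le1/4$. In time $\poly(L,1/\epsilon)$ one can compute a chain $M$ of local dimension $q$, with terms of norm $\poly(L,1/\epsilon)$, such that:
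\begin{enumerate}
\item $M$ is diagonalizable and all its eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are real.
\item $|\lambda_j-\mu_j|\le\epsilon$ for $j\le2^r$, and $\lambda_j\ge1/\epsilon$ for $j>2^r$.
\item There is a linear map $\widetilde V$ that sends the $\mu_j$-eigenspace of $A$ onto the $\lambda_j$-eigenspace of $M$. It satisfies $\|\widetilde V\psi-\psi\otimes\ket{0\cdots0}\|\le\epsilon\|\psi\|$ for every eigenvector $\psi$ of $A$, and for every $\psi$ if $A$ is Hermitian. Here $\psi$ occupies $r$ designated qubits of the chain.
\end{enumerate}
If $\chi$ is real, then $M$ is a real matrix.
\end{thm}

\begin{proof}
After decreasing $\epsilon$ by a factor of at most two, we may assume that it is a power of $1/2$. The matrix $B=\frac12I-\epsilon A$ is a counting matrix with eigenvalues in $[1/4,3/4]$. Construct $M_B$ with $N\ge1/\epsilon$. Label the basis of each site by bit strings in such a way that $V\ket{x}=\ket{x}\otimes\ket{0\cdots0}$.

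It remains to undo the change of variable $\zeta$. Let $z_0=\zeta(1/2)$ and $c=-P'(z_0)\in[3/4,5/4]$. The numbers $z_j=\zeta(1/2-\epsilon\mu_j)$, $1\le j\le 2^r$, are nondecreasing in $j$. By the third part of Lemma \ref{lem:poly} and Taylor's theorem,
\[
|z_j-z_0|\le\frac{4\epsilon}{3},\qquad
|c(z_j-z_0)-\epsilon\mu_j|\le\frac12\cdot\frac9{16}\Big(\frac{4\epsilon}3\Big)^2=\frac{\epsilon^2}2.
\]
By bisection we compute dyadic numbers $\tilde z_0\in[0,1]$ and $\tilde c\in[3/4,5/4]$ with $|\tilde z_0-z_0|\le\epsilon^2/8$ and $|\tilde c-c|\le\epsilon/8$. Set
\begin{equation}\label{eq:rescale}
M=\frac{\tilde c}{\epsilon}\,(M_B-\tilde z_0I).
\end{equation}
By Proposition \ref{prop:spectrum}, $M$ is quasi-Hermitian, and $\lambda_j=\tilde c(z_j-\tilde z_0)/\epsilon$ for $j\le2^r$. Thus
\[
|\lambda_j-\mu_j|\le\frac\epsilon2+\frac\epsilon6+\frac{5\epsilon}{32}<\epsilon.
\]
The other eigenvalues are at least $\frac34(4-1)/\epsilon>1/\epsilon$. The estimate in the third claim is Lemma \ref{lem:vectors}. It shows that $\widetilde V$ is injective on each eigenspace. The multiplicities agree, so each eigenspace is mapped onto its counterpart.
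\end{proof}

\begin{rem}
The chain can be reached from a classical Hamiltonian without passing an exceptional point or closing the gap. Replacing $\cW$ by $\theta\cW$, with $0<\theta\le1$, replaces $B$ by $\theta^{3N}B$ in the proof of Proposition \ref{prop:spectrum}. So $\cE-\theta\cW$ is quasi-Hermitian for all $\theta\in[0,1]$. It always has $2^r$ eigenvalues in $(0,1]$, and the others are at least $4$.
\end{rem}

\begin{rem}
A real quasi-Hermitian chain commutes with complex conjugation $\mathcal T$ and has a basis of real eigenvectors. Place an uncoupled mirror image of the chain next to it. The result also commutes with the spatial reflection $\mathcal P$, and it has a basis of eigenvectors shared with $\mathcal{PT}$. Its ground energy is $2\lambda_1$. So the hardness of the ground energy proved below also holds for chains with unbroken $\mathcal{PT}$ symmetry in this literal sense.
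\end{rem}

\begin{rem}
Hermitian chains of polynomial length and norm are unlikely to have the properties in Theorem \ref{thm:universal}, even if unlimited time is allowed to find them. Take a language in UP. Its indicator function on $\{0,1\}^r$ counts witnesses, so it defines a diagonal counting matrix of norm at most $1$. Given a Hermitian simulator with $\epsilon=1/8$ as advice, QPE on $\ket{x}\ket{0\cdots0}$ would decide the language. This would imply $\cc{UP}\subseteq\cc{BQP/poly}$.
\end{rem}

\section{The complexity of the ground energy}\label{sec:complexity}

A \emph{counting number} is a counting matrix with $r=0$ and real $\chi$. To construct a counting number means to compute its description, not its value. Throughout this section $q$ is the constant of Theorem \ref{thm:universal}.

\subsection{An upper bound without the condition number}

\begin{lem}\label{lem:trace}
Let $A$ be a counting matrix whose eigenvalues $\lambda_j$ lie in the real interval $[-\rho,\rho]$. It need not be diagonalizable. Given $a<b$, one can construct a counting number $g\ge0$ with
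\[
\#\{j:\lambda_j\le a\}-\tfrac1{10}\ \le\ g\ \le\ \#\{j:\lambda_j<b\}+\tfrac1{10}
\]
in time polynomial in the input length and in $\rho/(b-a)$.
\end{lem}

\begin{proof}
Round $\rho$ up to a power of two. Put $\xi(\lambda)=(\lambda+\rho)/(2\rho)$, $\theta=\xi((a+b)/2)$, $\gamma=(b-a)/(4\rho)$ and $k=\lceil(r+3)/\gamma^2\rceil$. The polynomial
\[
f(\lambda)=\sum_{0\le j\le\min\{k,\theta k\}}\binom kj\xi(\lambda)^j(1-\xi(\lambda))^{k-j}
\]
has dyadic coefficients. On $[-\rho,\rho]$ it is a binomial tail probability, so it lies in $[0,1]$. On this interval Hoeffding's inequality gives $f(\lambda)\ge1-e^{-2k\gamma^2}$ for $\lambda\le a$ and $f(\lambda)\le e^{-2k\gamma^2}$ for $\lambda\ge b$. Since $2^re^{-2k\gamma^2}<1/10$, we can take $g=\tr f(A)=\sum_jf(\lambda_j)$. This is a counting number by the closure properties in Appendix \ref{app:classes}.
\end{proof}

\begin{rem}\label{rem:complex}
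By Lemma \ref{lem:trace}, a $\sharpP$ oracle suffices to estimate the $j$-th smallest eigenvalue to inverse-polynomial precision, for any $j$ given in binary. We can also apply the lemma to $(A-\mathrm{Re}\,z)^2+(\mathrm{Im}\,z)^2$, whose eigenvalues are $|\lambda_j-z|^2$. This shows that deciding whether $z$ is near a real spectrum is in PP. For complex spectra that problem is PSPACE-hard \cite{YLWL}. So unless $\cc{PP}=\cc{PSPACE}$, the distinction between real and complex eigenvalues made in \cite{Shao} is intrinsic when $\kappa$ is unrestricted.
\end{rem}

\subsection{Main result}

The hard instances are the chains of Theorem \ref{thm:universal} with $r=0$. We first bound their condition number.

\begin{lem}\label{lem:kappa}
If $r=0$ and $B=(\mu)$ with $1/4\le\mu\le3/4$, then $M_B$ has a basis of unit eigenvectors with $\kappa\le2^{\poly(N)}$.
\end{lem}

\begin{proof}
The sectors are orthogonal, so we treat each one separately. In a sector, every eigenvalue is either an integer of size $\poly(N)$ or, in the main sector, one of the $3N$ roots of $P-\mu$. So the number $k$ of distinct eigenvalues is $\poly(N)$.

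By Lemma \ref{lem:poly}, $|P-\mu|\ge1/8$ at every energy of the main sector and at every $\tau_j$. Any two roots of $P-\mu$ are separated by some $\tau_j$. On an interval containing all these points we have $|P'|\le2^{\poly(N)}$. Hence distinct eigenvalues in a sector differ by at least $2^{-\poly(N)}$. The spectral projectors
\[
\Pi_\lambda=\prod_{\lambda'\ne\lambda}\frac{M_B-\lambda'}{\lambda-\lambda'}
\]
of the sector therefore have norm at most $2^{\poly(N)}$. Choose an orthonormal basis in each eigenspace. The resulting matrix $E$ satisfies $\|E\|\le\sqrt k$ and $\|E^{-1}\|\le\sum_\lambda\|\Pi_\lambda\|$.
\end{proof}

\begin{thm}\label{thm:complexity}
For chains of local dimension $q$ the following statements hold.
\begin{enumerate}
\item Problem \ref{prob:main} is in the promise class $\cc{A_0PP}$, and hence in $\cc{PP}$.
\item Its unique version is complete for the promise class $\cc{AWPP}$ under polynomial-time many-one reductions.
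\item Both versions are equivalent to $\sharpP$ under polynomial-time Turing reductions.
\end{enumerate}
Every chain produced by the hardness reductions is real and quasi-Hermitian, and has $\rho\le\poly(N)$, $\lambda_2-\lambda_1\ge6$ and $\kappa\le2^{\poly(N)}$. Its unit right ground state has overlap at least $1-1/N$ with $\ket{0\cdots0}$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:trace} to the chain. If $\lambda_1\le a$, then $g\ge9/10$. If $\lambda_1\ge b$, then $0\le g\le1/10$. This proves the first claim. In the unique version we also have $g\le11/10$. So $7g/8$ lies in $[2/3,1]$ in the first case and in $[0,1/3]$ in the second. This places the unique version in AWPP.

For hardness, let $g\in[-1,1]$ be a counting number. Write $M(g)$ for the chain of Theorem \ref{thm:universal} with $A=(g)$ and $\epsilon=1/8$. It satisfies
\begin{equation}\label{eq:scalar}
|\lambda_1-g|\le1/8,\qquad\lambda_2\ge8.
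\end{equation}
By (\ref{eq:rescale}) it has the same eigenvectors as $M_B$. So it has all the additional properties in the statement, by Lemmas \ref{lem:vectors} and \ref{lem:kappa}.

An instance of a problem in AWPP gives a counting number $g$ in $[2/3,1]$ or in $[0,1/3]$. By (\ref{eq:scalar}), the chain $M(-g)$ has $\lambda_1\le-17/32$ in the first case and $\lambda_1\ge-15/32$ in the second. This proves the second claim.

For the third claim, we first note that an oracle for the unique version estimates the ground energy of $M(g)$ to within $1/8$. Query it with $b=a+1/8$ for all $a\in\frac18\mathbb Z\cap[-2,2]$, and return the least $a$ that receives the answer yes. Then $a-1/8<\lambda_1<a+1/8$, whatever the oracle does when $\lambda_1$ lies between the thresholds.

Let a circuit on $\ell$ bits have $S$ satisfying assignments, and put $g_0=2^{-\ell}S$. Suppose we have constructed $g_k\in[-1,1]$. By (\ref{eq:scalar}), the oracle gives $g_k$ to within $1/4$. Round this estimate to the nearest number of the form $m_k/2$ with $m_k\in\mathbb Z$. Then $|g_k-m_k/2|\le1/2$, so
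\[
g_{k+1}:=2g_k-m_k\in[-1,1].
\]
Each $g_k$ equals $2^kg_0$ minus a known integer. So it has a description of size polynomial in $k$ and the size of the circuit. Since $|g_k|\le1$, after $k$ rounds we know $g_0$ to within $2^{-k}$. Taking $k=\ell+2$ determines $S$. The reduction in the other direction follows from the first claim.
\end{proof}

\subsection{Consequences for quantum algorithms}

\begin{cor}\label{cor:hermitian}
If the unique version of Problem \ref{prob:main} is in $\cc{QMA}$, then $\cc{QMA}=\PsharpP$. In particular, this equality holds if a classical polynomial-time algorithm maps each quasi-Hermitian chain with polynomially bounded terms to a local Hermitian Hamiltonian with polynomially bounded terms and the same ground energy up to $1/64$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:complexity}, the assumption gives a QMA protocol that distinguishes counting numbers in $[2/3,1]$ from those in $[0,1/3]$. We may take its error to be exponentially small.

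Let $S\le2^\ell$ be the number of satisfying assignments of a circuit, and let $S'\in\{0,\dots,2^\ell\}$ be a claimed value. Consider the counting numbers
\[
g_j=\big(1-4^{-j}(S-S')^2\big)^4,\qquad j=0,\dots,\ell.
\]
If $S=S'$, they all equal $1$. Otherwise let $j$ be least with $|S-S'|\le2^j$. Then $0\le g_j\le(3/4)^4<1/3$. So running the protocol on all the $g_j$ verifies the claim $S=S'$. Its behaviour on the other $g_j$, which may violate the promise, does not affect soundness.

To verify a $\PsharpP$ computation, the prover sends all oracle answers together with these proofs. Thus $\PsharpP\subseteq\cc{QMA}$, and the reverse inclusion is known \cite{MW}. For the last statement, the thresholds in the AWPP-hardness proof differ by $1/16$. So the assumed algorithm reduces AWPP to the Hermitian local Hamiltonian problem, and this again gives the required protocol.
\end{proof}

We now turn to the problem posed in \cite[Problem 1]{Shao}. The input is a state $\sum_j\beta_j\ket{E_j}$, expanded in unit eigenvectors. The goal is a state proportional to
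\begin{equation}\label{eq:qpe}
\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j},\qquad|\tilde\lambda_j-\lambda_j|\le\epsilon.
\end{equation}
The eigenvectors are not orthogonal. So a large overlap of the input with $\ket{E_1}$ does not by itself give the first term a noticeable weight. We need a separate estimate.

\begin{lem}\label{lem:weights}
Let $r=0$ and $B=(\mu)$ with $1/4\le\mu\le3/4$. Let $\ket\phi$ be the configuration in the range of $V$. Then $\ket\phi=\sum_{j=1}^{3N}\beta_j\ket{E_j}$, where $\ket{E_j}$ is a unit eigenvector of $M_B$ for the $j$-th smallest root of $P-\mu$, and
\[
|\beta_1|\ge\frac1{5(2N+1)^2},\qquad|\beta_j|\le24KN^2\quad\text{for all }j.
\]
\end{lem}

\begin{proof}
By (\ref{eq:return}) and (\ref{eq:woodbury}),
\begin{equation}\label{eq:resolventphi}
(M_B-z)^{-1}\ket\phi=\frac{P(z)G(z)V}{P(z)-\mu}=\frac{P(z)}{P(z)-\mu}\cdot\frac{Y(z)}{d_{N+1}-z}.
\end{equation}
Since $P(z)G(z)V$ is a polynomial, the only poles are the roots of $P-\mu$. The vector $\beta_j\ket{E_j}$ is minus the residue at the $j$-th root. We have $\bra\phi Y(z)=1$. So at $z_1=\zeta(\mu)$, Lemma \ref{lem:poly} gives
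\[
|\beta_1|\ge\frac{\mu}{|P'(z_1)|\,(d_{N+1}-z_1)}\ge\frac1{5(2N+1)^2}.
\]

For the upper bound, integrate (\ref{eq:resolventphi}) around the rectangle with vertical sides through $\tau_{j-1},\tau_j$ and horizontal sides at $\mathrm{Im}\,z=\pm KN$. Its perimeter is at most $7KN$. On the vertical sides $|P(z)|\ge|P(\mathrm{Re}\,z)|\ge7/8$. On the horizontal sides $|d_t-z|\ge d_t$ for all $t$, so $|P(z)|\ge1$. Therefore $|\mu/P|\le6/7$ and $|P/(P-\mu)|\le7$ on the contour. There we also have $1\le|d_t-z|\le2KN\le w_i$ for all $t$ and $i$. By (\ref{eq:Y}), each $\|Y_t(z)\|$ is at most $1$. So (\ref{eq:resolventphi}) has norm at most $21N$, and $|\beta_j|\le147KN^2/(2\pi)\le24KN^2$.
\end{proof}

\begin{cor}\label{cor:qpe}
Suppose a quantum algorithm takes a quasi-Hermitian chain, bounds $\rho$ and $\kappa$, and a basis state, and prepares the normalized state (\ref{eq:qpe}) to within trace distance $\delta$. If its running time is polynomial in the input length, $\rho/\epsilon$, $1/\delta$ and $\log\kappa$, then $\cc{BQP}=\PsharpP$.
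\end{cor}

\begin{proof}
Run the algorithm on $M(g)$ and $\ket\phi$ with $\epsilon=1/8$. By Lemma \ref{lem:kappa} we may take $\log\kappa=\poly(N)$. By (\ref{eq:scalar}), the label $\tilde\lambda_1$ is less than $2$, and all other labels exceed $7$. So measuring the label in (\ref{eq:qpe}) returns $\tilde\lambda_1$ with probability at least $|\beta_1|^2/(\sum_j|\beta_j|)^2$. This is $1/\poly(N)$ by Lemma \ref{lem:weights}.

Repeat polynomially many times with a small inverse-polynomial $\delta$, and keep the least outcome. This estimates $\lambda_1$ to within $1/8$, with any desired inverse-polynomial failure probability. The reduction in the proof of Theorem \ref{thm:complexity} then computes any $\sharpP$ function in quantum polynomial time.
\end{proof}

\section{Conclusions}

We showed that chains with real eigenvalues simulate every quasi-Hermitian counting matrix with bounded spectrum. Their ground energy is as hard as exact counting under Turing reductions, and the unique version of the problem is complete for promise AWPP. Each of these chains is similar to a Hermitian matrix, but under standard assumptions this equivalence cannot be made efficient.

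These are worst-case results, and several questions remain. Under many-one reductions the general version of Problem \ref{prob:main} is hard for both QMA and AWPP and lies in $\cc{A_0PP}$. We have not identified a standard class for which it is complete. Our chains have site-dependent couplings and a large local dimension, and it would be interesting to remove either feature. They also rely on exact cancellations, so a small generic perturbation need not preserve the real spectrum. We do not know the complexity when the spectrum is promised to stay real under all small real changes of the nonzero couplings.

\appendix

\section{Counting classes: brief overview}\label{app:classes}

A GapP function is a difference of two $\sharpP$ functions. These functions are closed under uniform sums of exponentially many terms and uniform products of polynomially many terms \cite{FFK}. In the language of this paper, let $A$ be a counting matrix and let $f$ be a polynomial given by its list of dyadic coefficients. Then descriptions of $f(A)$ and of the counting number $\mathrm{Re}\tr f(A)$ can be computed in polynomial time. To see this, expand the matrix products, and include the intermediate indices among the summation variables $u$.

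Consider a promise problem, and a polynomial-time map that constructs a counting number $g$ from each instance. The following table gives the conditions on $g$ that define membership in each class.
\begin{center}
\begin{tabular}{l|c|c}
 & yes instances & no instances\\\hline
AWPP \cite{Fen} & $2/3\le g\le1$ & $0\le g\le1/3$\\
$\cc{A_0PP}$ \cite{Vya} & $2/3\le g$ & $0\le g\le1/3$\\
PP \cite{FFK} & $g>1/2$ & $g\le1/2$
\end{tabular}
\end{center}
Nothing is required outside the promise. It is known that $\cc{BQP}\subseteq\cc{AWPP}$ \cite{FR} and $\cc{QMA}\subseteq\cc{A_0PP}$ \cite{Vya}. A Turing reduction to a promise problem must be correct for arbitrary answers outside the promise.

The languages in AWPP are low for PP \cite{Fen}, and are not expected to be $\sharpP$-hard. This does not conflict with Theorem \ref{thm:complexity}. For a language, $g$ must be bounded on all inputs. In our reduction, $g_k$ is bounded only because the earlier estimates were correct.

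\section{Proof of Lemma \ref{lem:normal}}\label{app:normal}

Fix a deterministic one-tape Turing machine that evaluates circuits. It starts on cell $0$. The cells to its right hold the pairs $(x_j,y_j)$, one pair per cell, then the bits $u_j$, and then the code of $\chi$. After polynomially many steps it halts with $\chi(x,y,u)$ in cell $0$. We let a halted configuration stay unchanged.

Let $\Delta$ be the finite set of possible contents of a cell, including the state of the machine when it is there. The content of a cell after one step is a function $f:\Delta^3\to\Delta$ of that cell and its two neighbours. Take the disjoint union $\Sigma=\Delta\sqcup\Delta^2$. For $s_1,s_2,s_2',s_3\in\Delta$ define
\[
F(s_1,s_2)=(s_1,s_2),\qquad F\big((s_1,s_2),(s_2',s_3)\big)=f(s_1,s_2,s_3),
\]
and define $F$ arbitrarily on the remaining pairs. Applied to a word over $\Delta$, two contractions perform one step of the machine and discard the two end cells.

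Write $n=2T+1$, where $T$ is at least the running time and the input length. Let $s(x,y,u)$ be the initial contents of the cells $-T,\dots,T$. After $2T$ contractions, the remaining letter is the content of cell $0$ at time $T$. Let $v$ return the output value stored in a letter, and $0$ if there is none. \qed

\end{document}
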